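# Clones at Every Scale: Asymptotically Optimal Private Information Retrieval with Few Anonymous Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client that reads one bit of an $n$-bit database, while hiding its index from a single computationally unbounded server, must download essentially the whole database. Ishai, Kelkar, Lee and Ma [IKLM24] showed that this can be avoided when the queries of $\mathrm{poly}(n)$ clients are shuffled together. With $C$ clients the communication per client is at least about $n/C$, and the known statistically private protocols miss this bound by a factor polynomial in $C$.

We show that the bound is tight. For every $C$ up to $n^{1-o(1)}$ we give a one-round protocol with perfect correctness and negligible statistical error in which each client communicates $O(n/C)$ bits. For two clients we also determine the leading constant: $(1/2+o(1))n$ bits per client are necessary and sufficient. Our main construction applies the clone argument of Feldman, McMillan and Talwar [FMT21] at $O(\log\log n)$ scales, cloning entire retrievals instead of single messages. Substantially extending its range of $C$ would require better constant-rate locally decodable codes.

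## 1 Introduction

We study private information retrieval (PIR) from one server that is reached through a shuffler. The server holds $x\in\{0,1\}^n$, and each of $C$ clients wants one bit of $x$. Every client sends several queries. The server receives all the queries in random order, and each answer is routed back to its sender. The clients share no randomness and do not talk to each other. We require that even an unbounded server learns almost nothing about their indices, including how often each index was requested.

Without anonymity, such privacy forces a client to download essentially $n$ bits [CGKS98]. One client could simulate all $C$ clients and the shuffler, so with anonymity the cost is still at least about $n/C$ bits per client. The question we settle is whether this bound can be attained. In other words, can $C$ uncoordinated clients split the price of a single download?

The model was introduced by Ishai, Kushilevitz, Ostrovsky and Sahai [IKOS06], whose PIR protocol relies on a computational assumption. Their information-theoretic technique of shuffling additive shares, with the analyses in [BBGN20, GMPV20], gives a cost of $O(n/\log C)$. A polynomial saving was obtained in [IKLM24]. For every $\gamma>0$, that protocol has cost $O(n^\gamma)$ and inverse polynomial error, given a sufficiently large polynomial number of clients. For smaller $C$ one can run it on fewer and longer records. This gives cost $n/C^{\alpha}$ for a constant $\alpha<1$, with error polynomially small in $C$.

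In this paper we show that the optimal cost is $\Theta(n/C)$. This holds with negligible error for all
$$C\le n/2^{O(\sqrt{\log n}\,(\log\log n)^{3/2})},$$
and in particular for $C\le n^{1-\delta}$ with any fixed $\delta>0$. The server stores $O(n)$ bits and reads $O(n)$ bits in total for all the clients. The hidden constant is absolute but very large, so the result is an asymptotic one.

Our starting point is the analysis of privacy amplification by shuffling in [FMT21]. There a report is hidden because other users produce a random number of *clones*, that is, exact samples from its distribution. The observer's view is then a post-processing of two counts, one of which has been increased by one. Applied directly to PIR, this says that $\lambda$ dummy requests per record hide a real request up to error $O(1/\sqrt\lambda)$. The traffic is $\lambda$ times the size of the database, so constant overhead gives only constant error.

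We use the fact that the clone argument does not depend on what is being cloned. Suppose we can already retrieve privately from a block of $b$ records with $K\ll b$ queries. Every retrieval from the block then looks like a retrieval of its first record. Clones of this one retrieval therefore hide which block is being accessed. Moreover, $\lambda$ such clones cost only $\lambda K$ queries, which is $o(b)$ even for polynomially large $\lambda$. This enlarges the database almost for free, but it does not reduce the error. A locally decodable code of rate close to one then roughly squares the error, again almost for free. We alternate the two steps. Only the clones at the smallest scale contribute significantly to the traffic, and at that scale $\lambda$ is a constant.

In Section 4 we give a second protocol with explicit constants for any fixed number of clients. It is optimal up to a factor $1+o(1)$ for two clients, and within 9% of the lower bound for three. We do not determine the leading constant for $C\ge3$. In Section 5 we prove the lower bound in a stronger form, which explains the restriction on $C$.

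| Setting | Previous results | This work | Lower bound |
|---|---|---|---|
| $C=2$, negligible error | $n$ (download) | $(\frac12+o(1))n$ [Thm. 4.1] | $(\frac12-o(1))n$ |
| $C\le n^{1-\delta}$, negligible error | $O(n/\log C)$ [IKOS06, BBGN20, GMPV20] | $O(n/C)$ [Thm. 3.1] | $(1-o(1))n/C$ |
| $C\le n^{1-\delta}$, error $1/\mathrm{poly}(C)$ | $n/C^\alpha$, $\alpha<1$ [IKLM24] | $O(n/C)$ [Thm. 3.1] | $\Omega(n/C)$ |

*Table 1: Communication per client with statistical privacy. The previous bounds come from applying the cited techniques to long records.*

**Related work:** Computationally private PIR in the shuffle model is studied in [GIKLMR24]. Recent progress on information-theoretic PIR, such as [GR26], requires non-colluding servers. Dummy requests were used in [TDG16, AIVG22] to obtain the weaker guarantee of differential privacy, and splitting Poisson noise among clients is standard in the shuffle model [GKMP20].

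The two lemmas in Section 2 are variants of known results. The first uses the multiplicity codes of [KSY14], with parameters as in [KMRS17]. Cutting such codes into parts for PIR goes back to [ALS14] (see also [FVY15]). The second is a product bound in the spirit of [MPR07]. Composing a PIR scheme with itself to strengthen its privacy appears in [BIW10]. Our contribution is the recursion that combines these tools with clones of whole retrievals, together with the protocol of Section 4.

## 2 Background and Preliminaries

Logarithms are in base 2, and $\mathrm{TV}$ denotes total variation distance. We write $+$ for the union of multisets, counting multiplicities. Let
$$\Gamma(n)=2^{\sqrt{\log n\,\log\log n}}=n^{o(1)}.$$

A *protocol* specifies a set of queries, an answer to each query as a function of $x$, and a randomized client algorithm. The length of an answer depends only on the query. On input $i\in[n]$, the client sends a multiset of queries and must recover $x_i$ from their answers with probability one. The *cost* is the largest number of bits that a client sends and receives. For $I\in[n]^C$, let $\mathrm{View}(I)$ be the union of the multisets sent by $C$ independent clients with inputs $I$. A uniformly shuffled list carries the same information as this union.

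**Definition 2.1 (Privacy).** A protocol is *$(C,\varepsilon)$-private* if $\mathrm{TV}(\mathrm{View}(I),\mathrm{View}(I'))\le\varepsilon$ for all $I,I'\in[n]^C$.

Here $C$ counts honest clients. Additional clients that collude with the server do not help it, since it could generate their queries itself. With $C'\ge C$ honest clients the error is at most $\lceil C'/C\rceil\varepsilon$, as one sees by changing $C$ inputs at a time.

We need codes that are cut into parts, with a decoder that reads one uniformly distributed position in each part. A set of positions of a code *determines* $x_i$ if $x_i$ is a function of the codeword restricted to that set.

**Definition 2.2 (Partitioned code).** An *$(R,k,M)$-code* is a map $F:\{0,1\}^R\to(\{0,1\}^M)^k$ with the following property. For each $i\in[R]$ there is a random vector $(U_1,\dots,U_k)$ such that each $U_j$ is uniform on $[M]$, and the positions $\{(j,U_j):j\in[k]\}$ always determine $x_i$.

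**Lemma 2.3.** *There is a constant $A\ge1$ such that, for all sufficiently large $R$, there is an $(R,k,M)$-code with*
$$2\le k\le\Gamma(R)^A\qquad\text{and}\qquad R\le kM\le\Big(1+\frac1{\log R}\Big)R.$$

The proof is in Appendix A. No single $U_j$ reveals anything about $i$, so an observer must learn about two of them at once. The next lemma, proved in Appendix B, makes this quantitative.

**Lemma 2.4.** *Let $(P_u)_{u\in\mathcal U}$ be a finite family of distributions on a countable set, and let $\bar P$ be their average. Let $\theta$ be the average of $\mathrm{TV}(P_u,\bar P)^2$. If each of $U_1,\dots,U_k$ is uniform on $\mathcal U$, with arbitrary dependence between them, then*
$$\mathrm{TV}\big(\mathbb E[P_{U_1}\otimes\cdots\otimes P_{U_k}],\ \bar P^{\otimes k}\big)\le k^2\theta.$$

## 3 Optimal Guarantees for Private Retrieval by Shuffling

Our main result is the following.

**Theorem 3.1.** *There are absolute constants $c_0,c_1,n_0$ such that the following holds for all $n\ge n_0$. For all integers $t,C\ge1$ with $C\le n/\Gamma(n)^{c_1t}$, there is a $(C,n^{-2^t})$-private protocol of cost at most $c_0n/C$. The server stores a table of at most $3n$ bits and answers each query by reading one cell.*

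Taking $t=\lceil\log\log n\rceil$ gives error at most $n^{-\log n}$ in the range stated in the introduction.

We derive the theorem from a statement about a single retrieval hidden in cover traffic. The cover traffic is compound Poisson, so any number of clients can share the work of generating it.

**Definition 3.2.** An *$(R,Q,K,N,\eta)$-scheme* consists of:

- an encoding $E$ of $\{0,1\}^R$ into a table with at most $Q$ one-bit cells;
- for each $i\in[R]$, a random multiset $S_i$ of at most $K$ cells that always determines $x_i$;
- a finite measure $\Lambda$ on multisets of at most $K$ cells.

The *cover traffic* $Z$ is the union of the multisets in a Poisson process of intensity $\Lambda$, independent of the $S_i$. We require that
$$\mathbb E|Z|\le N\qquad\text{and}\qquad \mathrm{TV}(Z+S_i,\ Z+S_{i'})\le\eta\quad\text{for all } i,i'\in[R].$$

We call the $R$ inputs *records* and $S_i$ a *retrieval*. A scheme for $R$ records also handles fewer records, by padding with zeros.

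**Theorem 3.3.** *There is an absolute constant $c\ge1$ such that, for all sufficiently large $R$, there is an $(R,\ 2R,\ \Gamma(R)^{10A},\ cR,\ R^{-1/3})$-scheme.*

The proof alternates two transformations. The first enlarges the database without increasing the size of a retrieval. Its analysis is the reduction to two counts from [FMT21, Lemma 3.3], applied to whole retrievals.

**Lemma 3.4 (Cloning).** *Given an $(R,Q,K,N,\eta)$-scheme, an integer $B\ge1$ and $\lambda>0$, there is a*
$$\Big(BR,\ BQ,\ K,\ B(N+\lambda K),\ 2\eta+\tfrac1{\sqrt{2\lambda}}\Big)\text{-scheme.}$$

*Proof.* Split the records into $B$ blocks of size $R$, and give each block its own copy of the scheme. To retrieve record $i$ of block $\beta$, use the corresponding retrieval $S_{\beta,i}$ in that copy only.

The cover traffic of block $\beta$ has two independent components. One is the cover traffic of the given scheme. The other consists of a $\mathrm{Poisson}(\lambda)$ number of independent samples of $S_{\beta,1}$, which we call clones. Different blocks are independent. The total cover traffic $Z'$ has the form required by Definition 3.2, and $\mathbb E|Z'|\le B(N+\lambda K)$.

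Adding an independent multiset cannot increase total variation distance. Hence the guarantee of the given scheme implies
$$\mathrm{TV}(Z'+S_{\beta,i},\ Z'+S_{\beta,1})\le\eta\qquad\text{for all }\beta,i.\tag{1}$$

Now fix two blocks $\beta\neq\beta'$, and define a randomized map $\Phi$ on pairs of nonnegative integers. On input $(a,a')$, it samples all of $Z'$ except the clones of these two blocks. It then adds $a$ independent samples of $S_{\beta,1}$ and $a'$ independent samples of $S_{\beta',1}$. Let $X,Y$ be independent $\mathrm{Poisson}(\lambda)$ variables. Then $Z'+S_{\beta,1}$ has the law of $\Phi(X+1,Y)$, and $Z'+S_{\beta',1}$ has the law of $\Phi(X,Y+1)$.

With respect to the law of $(X,Y)$, the pairs $(X+1,Y)$ and $(X,Y+1)$ have densities $a/\lambda$ and $a'/\lambda$ at $(a,a')$. By post-processing and Cauchy–Schwarz,
$$\mathrm{TV}(Z'+S_{\beta,1},\ Z'+S_{\beta',1})\le\frac{\mathbb E|X-Y|}{2\lambda}\le\frac1{\sqrt{2\lambda}}.\tag{2}$$
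The triangle inequality, with two uses of (1) and one of (2), completes the proof. ∎

The second transformation reduces the error.

**Lemma 3.5 (Coding).** *Given an $(R,k,M)$-code and an $(M,Q,K,N,\eta)$-scheme, there is an $(R,\ kQ,\ kK,\ kN,\ 2k^2\eta^2)$-scheme.*

*Proof.* Encode the records with the code. Treat each of its $k$ parts as a database of $M$ records, with its own copy of the scheme and its own independent cover traffic. To retrieve record $i$, sample $(U_1,\dots,U_k)$ as in Definition 2.2. Then retrieve position $U_j$ from part $j$, with fresh randomness for each $j$. These retrievals together determine $x_i$.

Let $P_u$ be the law of $Z+S_u$ in the given scheme. By convexity, $\mathrm{TV}(P_u,\bar P)\le\eta$ for every $u$. Identify a multiset of cells with its restrictions to the $k$ tables. The union of the new cover traffic and the new retrieval then has law $\mathbb E[P_{U_1}\otimes\cdots\otimes P_{U_k}]$. By Lemma 2.4, this law is within $k^2\eta^2$ of $\bar P^{\otimes k}$, which does not depend on $i$. ∎

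*Proof of Theorem 3.3.* For a given $R$, write $L=\log R$ and $b=\lceil R^{3/4}\rceil$, and let $k,M$ be as in Lemma 2.3. Fix $R_0\ge2^{20}$ such that, for all $R\ge R_0$, the lemma applies and
$$b\le R^{4/5},\qquad k\le R^{1/20},\qquad L\le R^{1/20},\qquad 18\le R^{1/15}.\tag{3}$$
We construct an $(R,Q_R,K_R,N_R,R^{-1/3})$-scheme with $K_R\le R^{1/4}$ for every $R\ge1$, by induction on $R$.

*Base case.* Reading a database of one record is a $(1,1,1,0,0)$-scheme. For $R<R_0$, apply Lemma 3.4 to it with $B=R$ and $\lambda=R_0$. This gives $Q_R=R$, $K_R=1$ and $N_R=R_0R$. The error is $(2R_0)^{-1/2}\le R^{-1/3}$.

*Inductive step.* Let $R\ge R_0$. Apply Lemma 3.4 to the scheme for $b$ records, with $B=\lceil M/b\rceil$ and $\lambda=R^{1/2}$. The result handles $M$ records with error at most
$$2b^{-1/3}+(2\lambda)^{-1/2}\le3R^{-1/4}.$$
Then apply Lemma 3.5. By (3), the resulting scheme for $R$ records has error at most
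$$18k^2R^{-1/2}\le18R^{-2/5}\le R^{-1/3}.$$
Its other parameters are
$$K_R=kK_b\le R^{1/20}R^{1/5}=R^{1/4},\qquad Q_R=kBQ_b,\qquad N_R=kB(N_b+\lambda K_b).$$

*Accumulated overhead.* By Lemma 2.3 and (3),
$$kBb\le kM+kb\le\Big(1+\frac2L\Big)R\qquad\text{and}\qquad\frac{\lambda K_b}{b}\le R^{\frac12+\frac15-\frac34}\le\frac1L.$$
Thus $N_R/R\le(1+2/L)(N_b/b+1/L)$. Since $L\ge2$, we obtain
$$1+\frac{N_R}R\le\Big(1+\frac2L\Big)\Big(1+\frac{N_b}b\Big)\qquad\text{and}\qquad\frac{Q_R}R\le\Big(1+\frac2L\Big)\frac{Q_b}b.$$

Along the recursion, each value of $L$ is at most $4/5$ of the previous one, and every inductive step has $L\ge20$. The terms $2/L$ therefore sum to at most $\frac2{20}\cdot5=\frac12$. So the factors $1+2/L$ multiply to at most $e^{1/2}<2$. This gives $Q_R\le2R$ and $N_R\le cR$ with $c=2(1+R_0)$.

Finally, $K_R$ is the product of the values of $k$ along the recursion. For $R\ge R_0$,
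$$\log K_R\le A\log\Gamma(R)\sum_{j\ge0}(4/5)^{j/2}\le10A\log\Gamma(R).\qquad∎$$

To prove Theorem 3.1, we reduce the error with further coding steps and divide the cover traffic among the clients.

*Proof of Theorem 3.1.* Set $c_1=100A$, and write $\Gamma=\Gamma(n)$, $\kappa=\Gamma^A$ and $r=t+4$. Since $C\ge1$, we have $\Gamma^{100At}\le n$. Hence $\kappa^r\le n^{1/20}$ and $r=O(\sqrt{\log n})$. All estimates below hold for large $n$, uniformly in $t$ and $C$.

*Reducing the error.* Let $\ell=\lceil\log n\rceil$ and $R=\lceil n/\ell\rceil$. Put $M_0=R$, and for $j=1,\dots,r$ take an $(M_{j-1},k_j,M_j)$-code from Lemma 2.3. Then $k_j\le\kappa$ and $R\ge M_j\ge R/\kappa^r\ge n^{9/10}$. Consequently,
$$k_1\cdots k_rM_r\le\Big(1+\frac{2}{\log n}\Big)^rR=(1+o(1))R.\tag{4}$$

Start from the scheme of Theorem 3.3 for $M_r$ records, whose error is at most $n^{-3/10}$. Apply Lemma 3.5 with the $r$ codes, from last to first. If $\eta$ is the current error, then the quantity $2\kappa^2\eta$ starts below $n^{-1/4}$, and each application replaces it by at most its square. Using (4), we obtain an $(R,Q,K,N,\eta)$-scheme with
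$$Q\le(2+o(1))R,\qquad K\le\kappa^{r+10}\le\Gamma^{15At},\qquad N\le2cR,\qquad\eta\le n^{-4\cdot2^t}.$$
The assumption on $C$, together with $\Gamma\ge4\log n$, gives
$$\frac R{CK}\ge\frac{\Gamma^{85At}}{\ell}\ge\Gamma^t\ge(2^t+2)\log n.\tag{5}$$

*The protocol.* View $x$ as $R$ records of $\ell$ bits. The server applies the encoding separately to each of the $\ell$ bit positions. This gives at most $Q$ cells of $\ell$ bits, and $Q\ell\le3n$. A query is the address of a cell, which takes at most $\ell$ bits. Its answer is the content of the cell.

A client whose bit lies in record $i$ samples $S_i$. It also samples cover traffic $\tilde Z$ with intensity $\Lambda/C$. It sends $S_i+\tilde Z$, unless $|\tilde Z|>5cR/C$, in which case it sends only $S_i$. In both cases it recovers its record. By (5) we have $K\le R/C$, so the cost is at most
$$2\ell\,(K+5cR/C)\le24c\,n/C.$$

*Privacy.* Suppose first that no client ever drops its cover traffic. By superposition of Poisson processes, the view then has the law of $Z+S_{i_1}+\dots+S_{i_C}$ with independent terms. Changing one index changes this law by at most $\eta$. So any two input vectors give views within distance $C\eta$.

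It remains to bound the probability of dropping. The variable $W=|\tilde Z|/K$ is compound Poisson with jumps in $[0,1]$ and mean at most $2cR/(CK)$. Since $e^w-1\le2w$ on $[0,1]$, we have $\mathbb E e^W\le\exp(4cR/(CK))$. By Markov's inequality and (5),
$$\Pr\big[|\tilde Z|>5cR/C\big]\le e^{-cR/(CK)}\le n^{-2^t-2}.$$
The privacy error is therefore at most $C\eta+2Cn^{-2^t-2}\le n^{-2^t}$. ∎

## 4 A Tighter Analysis for a Fixed Number of Clients

The constant in Theorem 3.1 comes from the clones at the smallest scale, which download the same cells many times. When $C$ is fixed we can avoid this repetition by asking for random linear combinations of records. Let $h$ denote the binary entropy function.

**Theorem 4.1.** *For every fixed $C\ge2$ and all sufficiently large $n$, there is a $(C,n^{-\log n})$-private protocol of cost*
$$(1+o(1))\,\frac{n}{C\,h(1/C)}.$$
*In particular, two clients need only $(1/2+o(1))n$ bits each.*

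Each client sends the same number of queries to every block. In its target block these queries are additive shares of the desired index, and the other clients' queries serve as clones of the shares. The second-moment calculation is the standard one for random subset sums [IN96, IKOS06]. It applies when no two clients target the same block, and coding removes this restriction.

*Proof.* We first give a protocol for $M$ records that is private on average.

*The basic protocol.* Let $b=\lceil\sqrt M\rceil$, and split the records into $\lceil M/b\rceil$ blocks of size $b$, padding the last one. A query names a block and a vector $v\in\mathbb F_2^b$. Its answer is the XOR of the records of that block selected by $v$. Let $g$ be the least integer with
$$T:=\binom{Cg}{g}\ge2^bM.$$
Since $\log\binom{Cg}g=Cg\,h(1/C)-O(\log g)$, we have $g=(1+o(1))\,b/(C\,h(1/C))$.

A client sends $g$ independent uniform vectors to every block. In its target block, it conditions them to sum to the unit vector of the desired record. The XOR of the corresponding answers is that record. The client makes $(1+o(1))M/(C\,h(1/C))$ queries in total.

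For $u\in[M]^C$, let $P_u$ be the law of the view. Let $P_*$ be its law when no vectors are conditioned. Consider a block targeted by exactly one client, with unit vector $e$. List the $Cg$ vectors sent to this block in random order. Their density with respect to the uniform distribution is
$$f(v_1,\dots,v_{Cg})=\frac{2^b}{T}\sum_{J\subseteq[Cg],\ |J|=g}\mathbf 1\Big[\sum_{j\in J}v_j=e\Big].$$
Under the uniform distribution, the sums over distinct nonempty sets $J$ are uniform and pairwise independent. Hence $\mathrm{Var}(f)\le2^b/T\le1/M$, and the list is within distance $M^{-1/2}$ of uniform.

The blocks are independent. So $\mathrm{TV}(P_u,P_*)\le CM^{-1/2}$ whenever the $C$ targets lie in distinct blocks. For uniform $u$, they fail to do so with probability at most $C^2b/M$. In the notation of Lemma 2.4,
$$\theta\le\mathbb E_u\mathrm{TV}(P_u,\bar P)\le2\,\mathbb E_u\mathrm{TV}(P_u,P_*)=O(M^{-1/2}).\tag{6}$$

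*Coding.* Any protocol for $M$ records can be combined with an $(R,k,M)$-code, as in Lemma 3.5. Each client independently samples $(U_1,\dots,U_k)$ for its own index and runs the protocol on part $j$ with input $U_j$. For each $j$, the vector of the $C$ clients' inputs to part $j$ is uniform on $[M]^C$. Given all these inputs, the views in different parts are independent. Lemma 2.4 with $\mathcal U=[M]^C$ shows that the combined protocol is $(C,2k^2\theta)$-private. If the inner protocol is already $(C,\varepsilon)$-private, then $\theta\le\varepsilon^2$.

Now view $x$ as $R=\lceil\sqrt n\rceil$ records of $\ell=\lceil n/R\rceil$ bits. Take a chain of $r=\lceil\log\log n\rceil+4$ codes starting from $M_0=R$, as in the proof of Theorem 3.1. Again let $\kappa=\Gamma(n)^A$. Since $\kappa^r=n^{o(1)}$, we have $M_r=n^{1/2-o(1)}$ and $k_1\cdots k_rM_r=(1+o(1))R$.

Start from the basic protocol for $M_r$ records and apply the $r$ coding steps. By (6), the error $\varepsilon$ after the first step satisfies $2\kappa^2\varepsilon\le n^{-1/4+o(1)}\le n^{-1/8}$. Each later step replaces $2\kappa^2\varepsilon$ by at most its square. The final error is thus at most $n^{-2^{r-1}/8}\le n^{-\log n}$.

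Each client makes $(1+o(1))R/(C\,h(1/C))$ queries. Each answer has $\ell$ bits, and each query has $O(n^{1/4})=o(\ell)$ bits. Since $R\ell=(1+o(1))n$, the cost is as claimed. ∎

## 5 Lower Bounds

The following proposition refines the single-server argument of [CGKS98]. It shows that the answers to a suitable view form a locally decodable code.

**Proposition 5.1.** *Suppose that each client in a $(C,\varepsilon)$-private protocol receives at most $d$ bits. Then there is a binary code with at least $(1-\varepsilon)n$ message bits and length at most $Cd$, in which every message bit is determined by each of $C$ disjoint sets of at most $d$ positions. In particular, $d\ge(1-\varepsilon)n/C$.*

*Proof.* Call a multiset of queries *good for $i$* if it can be partitioned into $C$ parts such that the answers to each part have total length at most $d$ and determine $x_i$. By perfect correctness, $\mathrm{View}(i,\dots,i)$ is always good for $i$. By privacy, $\mathrm{View}(1,\dots,1)$ is good for $i$ with probability at least $1-\varepsilon$.

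Averaging over $i$, some $V$ in the support of $\mathrm{View}(1,\dots,1)$ is good for at least $(1-\varepsilon)n$ indices. Fix the other bits of $x$ to zero, and encode the remaining bits by the list of answers to $V$. This code has the stated properties. It is injective, so $Cd\ge(1-\varepsilon)n$. ∎

Thus Theorem 3.1 is optimal up to a constant factor, and Theorem 4.1 has the optimal leading constant for $C=2$.

The proposition also explains the range of $C$ in Theorem 3.1. A decoder that picks one of the $C$ sets at random reads each position with probability at most $1/C$. So a protocol of cost $d=O(n/C)$ yields a constant-rate smooth code with $d$ queries, in the sense of Katz and Trevisan [KT00]. They show that smooth codes with constantly many queries have superlinear length. The bound $O(n/C)$ therefore cannot hold all the way to $C=n$.

To our knowledge, the best query complexity of constant-rate smooth codes is $\Gamma(n)^{O(1)}$ [KMRS17]. For constant $t$, Theorem 3.1 already reaches $n/C=\Gamma(n)^{O(1)}$. Extending it to $n/C=\Gamma(n)^{o(1)}$ would improve on those codes.

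## A Proof of Lemma 2.3

We use the following consequence of the Schwartz–Zippel lemma with multiplicities [DKSS13]: a nonzero polynomial over $\mathbb F_q$ in $m$ variables, of total degree less than $sq$, cannot vanish to order at least $s$ at every point of $\mathbb F_q^m$.

*Parameters.* Let $L=\log R$, and let $s$ be the least power of two with $s\ge4L^2$. Let $m$ be the largest integer with $s^{m(m+3)}\le R$, and put $q=s^m$. For large $R$ we have $m\ge3$ and $m^2\log s\le L$.

*The multiplicity code.* Consider the polynomials $P\in\mathbb F_q[Y_1,\dots,Y_m]$ of total degree less than $s(q-1)$. For each $p\in\mathbb F_q^m$, the *symbol at $p$* lists the coefficients of $P(p+Y)$ of total degree less than $s$. There are $\sigma=\binom{s-1+m}m\le s^m=q$ such coefficients. Writing them in a basis of $\mathbb F_q$ over $\mathbb F_2$ gives a binary linear code of length $q^m\sigma\log q$. The encoding is injective by the fact above, so its rate is
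$$\frac{\binom{s(q-1)-1+m}{m}}{q^m\sigma}=\prod_{j=0}^{m-1}\frac{s(q-1)+j}{q(s+j)}\ge\prod_{j=0}^{m-1}\Big(1-\frac1q\Big)\Big(1-\frac js\Big)\ge1-\frac{m^2}s\ge1-\frac1{4L}.$$
Let $D$ be its dimension over $\mathbb F_2$. Then $D\le q^{m+2}\le R/q$. Choose a systematic encoder, so that every message bit is a bit of some symbol.

*The parts.* A part is specified by the first two coordinates of $p$ and by a bit position within a symbol. Each part therefore has $M=q^{m-2}$ positions, indexed by the remaining coordinates of $p$.

To encode $R$ bits, use $\lceil R/D\rceil$ copies of the code, and let $k$ be the total number of parts. Clearly $k\ge2$. The total length satisfies
$$R\le kM\le\frac{R+D}{1-1/(4L)}\le\frac{1+1/(4L)}{1-1/(4L)}\,R\le\Big(1+\frac1L\Big)R.$$
By maximality of $m$ we have $R<s^{(m+1)(m+4)}$. Hence $k\le2R/M\le2s^{7m+4}$. Since $m\log s\le\sqrt{L\log s}=O(\sqrt{L\log L})$, this gives $k\le\Gamma(R)^A$ for an absolute constant $A$.

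*The decoder.* Since $q=s^m$, we can choose $\mathbb F_2$-subspaces $G_1,\dots,G_{m-1}$ of $\mathbb F_q$, each of size $s$, whose sum is direct. Let
$$\mathcal D=\{(g_1+\dots+g_{m-1},\ g_2,\dots,g_{m-1}):\ g_j\in G_j\}\subseteq\mathbb F_q^{m-1}.$$
This set is an invertible linear image of the grid $G_1\times\dots\times G_{m-1}$. Its elements have distinct first coordinates.

Suppose the desired bit lies in the symbol at $p$ of some copy. Sample $z\in\mathbb F_q^{m-1}$ uniformly, and read from that copy the symbols at
$$p+\tau\,(1,z+w),\qquad \tau\in\mathbb F_q\setminus\{0\},\quad w\in\mathcal D.\tag{7}$$

We check that these determine the symbol at $p$. Fix $v=(1,z+w)$. The symbol at $p+\tau v$ determines the univariate polynomial $P(p+Xv)$ modulo $(X-\tau)^s$. This polynomial has degree less than $s(q-1)$, so the $q-1$ values of $\tau$ determine it completely. Its coefficient of $X^j$ is $H_j(v)$, where $H_j$ is the homogeneous part of degree $j$ of $P(p+Y)$.

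For $j<s$, the polynomial $H_j(1,\cdot)$ has total degree less than $s$, and we now know its values on $z+\mathcal D$. This set is an invertible affine image of a grid with sides of size $s$, so these values determine $H_j(1,\cdot)$. By homogeneity they determine $H_j$. The polynomials $H_0,\dots,H_{s-1}$ make up the symbol at $p$.

*Uniformity.* Condition on $z_1$. The first two coordinates of the point in (7) are $p_1+\tau$ and $p_2+\tau(z_1+w_1)$. They determine $\tau$ and $w_1$, and hence $w$. So the decoder reads at most one position in each part, and the set of parts it reads is fixed by the conditioning.

In such a part, the position read is given by the last $m-2$ coordinates of (7). These are uniform, because $\tau\ne0$ and $(z_2,\dots,z_{m-1})$ is uniform. In every other part, including those of the other copies, let the decoder read an independent uniform position. Then every $U_j$ is uniform on $[M]$. ∎

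## B Proof of Lemma 2.4

Let $\Delta_u=P_u-\bar P$, so that $\|\Delta_u\|_1=2\,\mathrm{TV}(P_u,\bar P)$. Expand $\bigotimes_j(\bar P+\Delta_{U_j})$. Group the terms with at least two factors $\Delta$ according to the positions $j<l$ of the first two. This gives
$$\begin{aligned}\bigotimes_{j=1}^kP_{U_j}=\bar P^{\otimes k}&+\sum_{j}\bar P^{\otimes(j-1)}\otimes\Delta_{U_j}\otimes\bar P^{\otimes(k-j)}\\&+\sum_{j<l}\bar P^{\otimes(j-1)}\otimes\Delta_{U_j}\otimes\bar P^{\otimes(l-j-1)}\otimes\Delta_{U_l}\otimes P_{U_{l+1}}\otimes\cdots\otimes P_{U_k}.\end{aligned}$$
Each $U_j$ is uniform, so $\mathbb E\Delta_{U_j}=0$ and the first sum has expectation zero.

The $(j,l)$ term of the second sum has $\ell_1$ norm $\|\Delta_{U_j}\|_1\|\Delta_{U_l}\|_1$. By Cauchy–Schwarz, the expectation of this product is at most $4\theta$. The total variation distance is therefore at most $\frac12\binom k2\cdot4\theta\le k^2\theta$. ∎
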